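# Estimating the class prior from noisy positives when the classes share an unknown shape

Claude

*Autonomous unpublished manuscript*

## Abstract

We study class prior estimation from noisy positive and unlabeled data when the two classes differ only in location and scale, and their common shape is unknown. Standard estimators either fix the shape or assume mutual irreducibility, which already fails for two shifted Laplace distributions. Without assuming symmetry, smoothness or moments, we prove that the data distributions are compatible with at most two class priors. The prior is unique unless the shape has a finite endpoint and is exactly self-similar at each of its finite endpoints. Among distributions with all moments finite, we determine every ambiguous case. These cases are generated by two-state Markov chains and generalize Bernoulli convolutions. We then give an estimator that attains the rate $n^{-1/2}$ for every shape whose support is unbounded in both directions. For classes that differ only in location, we give a closed-form estimator and show that it attains the minimax rate.

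## 1 Introduction

In many classification problems only positive examples are labeled, and some of those labels are wrong. A disease registry, for instance, contains misdiagnosed patients, while the general population contains undiagnosed ones. The learner then holds two samples that mix the same two classes in different proportions. Distinguishing the samples suffices to rank examples, but posterior probabilities require the proportions themselves. The proportion of positives in the unlabeled data is called the class prior.

The data do not determine the class prior without a further assumption. Jain, White and Radivojac (2016) considered two. Their AlphaMax-N algorithm assumes that neither class is a mixture containing the other, a condition known as mutual irreducibility (Scott et al., 2013). Their multi-sample Gaussian mixture model (MSGMM) assumes that both classes are Gaussian. Both assumptions fail on the Laplace data in their own benchmark. Those data do retain one property of Gaussian pairs: each class is a shifted and rescaled copy of the other.

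We ask whether this property alone determines the class prior. For a pure shift, the unknown shape cancels from a ratio of characteristic functions. Once the scale can change, competing explanations involve maps that do not commute, and the answer can be negative. For example, a mixture of the uniform distributions on $[0,1]$ and $[1,2]$ with weight $\alpha\le 1/2$ on the second is also a mixture of those on $[0,1]$ and $[0,2]$ with weight $2\alpha$.

In this work, we show that this example displays the only kind of failure: there are never three explanations, and two require exact self-similarity at the edges of the support. We first prove these facts and classify the ambiguous cases that have all moments finite. We then treat multivariate data. Finally, we give two estimators that converge at the parametric rate without knowledge of the shape.

## 2 Problem formulation

Let $\mu_0\ne\mu_1$ be the distributions of the negative and positive class. We observe independent i.i.d. samples $U$ (unlabeled) and $L$ (noisy positive) from

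$$\mu=(1-\alpha)\mu_0+\alpha\mu_1,\qquad \nu=(1-\beta)\mu_0+\beta\mu_1,\qquad 0\le\alpha<\beta\le1, \tag{1}$$

respectively. Both proportions are unknown, and $n=\min(|U|,|L|)$. The input space is $\mathbb R$, except in Section 4.

Let $\mathcal G$ be the group of maps $T(x)=\lambda x+b$ with slope $\lambda=\lambda(T)>0$. We write $T\eta$ for the image of a measure $\eta$. The classes have the *same shape* if $\mu_1=T\mu_0$ for some $T\in\mathcal G$. A representation (1) with this property is a *same-shape form* of $(\mu,\nu)$. Since

$$\mu_0=\frac{\beta\mu-\alpha\nu}{\beta-\alpha},\qquad \mu_1=\frac{(1-\alpha)\nu-(1-\beta)\mu}{\beta-\alpha}, \tag{2}$$

a form is determined by $(\alpha,\beta)$. Nothing is assumed about the probability measure $\mu_0$.

Reflections have to be excluded. The mixtures of $\mathcal N(-1,1)$ and $\mathcal N(1,1)$ with weights $s$ and $1-s$ are mirror images, so allowing reflections would give a continuum of forms whenever $0<\alpha<\beta<1$.

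## 3 Identifiability

By the endpoints of a distribution we mean the infimum and supremum of its support. At a finite endpoint, let $G(h)$ be the mass within distance $h$. We call the endpoint *self-similar* if there are $\lambda,c\in(0,1)$ such that

$$G(\lambda h)=c\,G(h)\quad\text{for all sufficiently small }h>0. \tag{3}$$

This identity must hold exactly. All proofs are in the Appendix.

**Theorem 1 (Identifiability).** *Let $\mu\neq\nu$ be any probability measures on $\mathbb R$.*

1. *The pair $(\mu,\nu)$ has at most two same-shape forms.*
2. *If it has two, then every component of either form has a finite endpoint, and all its finite endpoints are self-similar.*

The key step rules out supports that are unbounded in both directions. It uses two nonnegative quadratic functionals of a measure that are invariant under scaling and move in opposite directions under translation. A second form would prevent them from moving in opposite directions.

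**Corollary 1.** *A same-shape form is the only one if $\mu_0$ satisfies any of the following conditions.*

1. *Its support is unbounded in both directions (e.g., Gaussian, Laplace, logistic, Gumbel, Student).*
2. *It has a density that is infinitely differentiable on all of $\mathbb R$ (e.g., log-normal).*
3. *It has an atom at an endpoint (e.g., Poisson, binomial).*
4. *At some finite endpoint $G(h)\sim Ch^a$ with $C>0$, but $G(h)$ is not equal to $Ch^a$ for all small $h$ (e.g., gamma, Weibull, Pareto, and every beta distribution except the uniform).*

Competing forms are not required to satisfy these conditions. In particular, the proportions of a univariate MSGMM remain identifiable when the Gaussian shape is replaced by a completely unknown one.

We next describe the ambiguous cases. Take $0\le p<q\le1$ with $(p,q)\ne(0,1)$. Let $(Y_k)$ be the Markov chain on $\{0,1\}$ that moves to state $1$ with probability $q$ from state $0$ and with probability $p$ from state $1$. Take $T_0,T_1\in\mathcal G$ with no common fixed point and with

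$$(1-p)\log\lambda(T_0)+q\log\lambda(T_1)<0. \tag{4}$$

When $\Pr(Y_0=1)=u$, let $Q_u$ be the distribution of

$$Z=\lim_{k\to\infty}T_{Y_0}\circ T_{Y_1}\circ\cdots\circ T_{Y_k}(0).$$

We call $(Q_u,Q_v)$ a *switching pair* if $p\le u<v\le q$.

**Theorem 2 (Unidentifiability).**

1. *Every switching pair has exactly two same-shape forms. Their components are $(Q_0,Q_q)$ and $(Q_p,Q_1)$, and their proportions $(\alpha,\beta)$ are, respectively,*
$$\Big(\frac uq,\frac vq\Big)\qquad\text{and}\qquad\Big(\frac{u-p}{1-p},\frac{v-p}{1-p}\Big).$$
2. *If $\mu$ and $\nu$ have finite moments of all orders and $(\mu,\nu)$ has two same-shape forms, then it is a switching pair.*

Thus, among pairs with all moments finite, the ambiguous ones are described by eight real parameters.

For an example, take $p=0$, $q=1/2$, $T_0(x)=\lambda x$ and $T_1(x)=x+1$. Then $Q_0$ is the Bernoulli convolution, the distribution of $\sum_{j\ge1}\lambda^jB_j$ for independent fair bits $B_j$. The choice $\lambda=1/2$ gives the example in the Introduction. For $\lambda=2^{-1/k}$, grouping indices modulo $k$ shows that $Q_0$ is a convolution of $k$ uniform distributions (Wintner, 1935). Its density is symmetric, log-concave and $k-2$ times continuously differentiable. Consequently, no finite degree of smoothness suffices in Condition 2 of Corollary 1, even together with symmetry and log-concavity.

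## 4 Univariate transformation

Any score $\tau:\mathcal X\to\mathbb R$ carries (1) to a pair of univariate mixtures with the same proportions. It is therefore enough to have one score, or one raw feature, under which the classes are distinct and share a shape covered by Corollary 1. The remaining features can be arbitrary.

There is also a fully multivariate model. On $\mathbb R^d$, define same-shape forms using the maps $x\mapsto Ax+b$ with $A$ lower triangular and of positive diagonal. By the Cholesky decomposition, this model contains every pair of nondegenerate Gaussians, and hence the whole MSGMM.

**Theorem 3 (Multivariate data).**

1. *Any pair $\mu\ne\nu$ on $\mathbb R^d$ has at most two same-shape forms. A form in which $\mu_0$ has an almost everywhere positive density is the only one.*
2. *Suppose that $\mu_y$ in (1) is the distribution of $u_y+A_yZ$, where $A_y$ is invertible and $Z$ is spherically symmetric with unbounded support. For Lebesgue-almost every $w$, the score $\tau(x)=w^\top x$ gives a pair $(\tau\mu,\tau\nu)$ with a unique same-shape form, whose proportions are $(\alpha,\beta)$.*

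For such elliptical classes, a random projection preserves the class prior. This is a statement about identifiability, and a score that separates the classes well can be much more useful in finite samples.

Once the proportions are known and $\alpha>0$, Equation (2) gives

$$\Pr(Y=1\mid x)=\frac{\alpha}{\beta-\alpha}\Big((1-\alpha)\frac{d\nu}{d\mu}(x)-(1-\beta)\Big).$$

This is the posterior formula of Jain et al. (2016), and it does not require irreducibility.

## 5 Algorithms

Write $F_\eta(x)=\eta((-\infty,x])$ and $\|\eta\|=\sup_x|F_\eta(x)|$. Let $\hat\mu$ and $\hat\nu$ be the empirical distributions of $U$ and $L$.

**Location-scale approach.** Fix $\delta\in(0,1)$ and put $\epsilon_n=\sqrt{\log(4/\delta)/(2n)}$. Call a same-shape model $(\alpha',\beta',\mu_0',T')$ *feasible* if its mixtures satisfy $\|\mu'-\hat\mu\|\le\epsilon_n$ and $\|\nu'-\hat\nu\|\le\epsilon_n$. Return the proportions of any feasible model, choosing one in which $T'$ is a translation whenever possible. If no model is feasible, return arbitrary values.

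**Theorem 4 (Parametric rate).** *Suppose that the classes have the same shape and that its support is unbounded in both directions. There is a constant $C=C(\mu,\nu)$ such that, for all $n$ and $\delta$, with probability at least $1-\delta$ every possible output satisfies*

$$|\hat\alpha-\alpha|+|\hat\beta-\beta|\le C\sqrt{\frac{\log(4/\delta)}{n}}.$$

The shape need not have a density or any finite moment. We make no claim about the computational cost of this estimator.

**Location approach.** If $\mu_1$ is $\mu_0$ shifted by $\Delta$, the prior has a closed form. Let $\varphi$ denote characteristic functions. Wherever its denominator is nonzero, the ratio

$$W(\xi)=\frac{\varphi_\mu(\xi)}{\varphi_\nu(\xi)-\varphi_\mu(\xi)}=\frac1{\beta-\alpha}\Big(\alpha-\frac12-\frac i2\cot\frac{\Delta\xi}2\Big) \tag{5}$$

does not depend on the shape. Put $A=-2\operatorname{Im}W(1/2)$ and $B=A+4\operatorname{Im}W(1)$. The identity $\cot x-2\cot 2x=\tan x$ gives

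$$A=\frac{\cot(\Delta/4)}{\beta-\alpha},\qquad B=\frac{\tan(\Delta/4)}{\beta-\alpha},\qquad \alpha=\frac12+\frac{\operatorname{Re}W(1)}{\sqrt{AB}}. \tag{6}$$

The estimator substitutes empirical characteristic functions and clips the result to $[0,1]$. It returns $1/2$ if the expression is undefined. It requires one pass through the data.

Let $\mathcal M(\gamma,\rho)$ consist of the shift models in which $\mu_0$ is any distribution of variance at most $1$, $\rho\le|\Delta|\le1$ and $\beta-\alpha\ge\gamma$.

**Theorem 5 (Minimax rate).** *For $0<\gamma\le1/4$, $0<\rho\le1/2$ and all sample sizes,*

$$\inf_{\hat\alpha}\sup_{\mathcal M(\gamma,\rho)}\mathbb E|\hat\alpha-\alpha|\asymp\min\Big\{1,\frac1{\gamma\rho^3\sqrt n}\Big\},$$

*with universal constants. The estimator based on (6) attains this rate without knowing $\gamma$ or $\rho$.*

## 6 The synthetic benchmark revisited

We report no new experiments, but the Laplace benchmark of Jain et al. (2016) can be examined analytically. For unit-scale Laplace classes at distance $\Delta>0$, the likelihood ratio ranges over $[e^{-\Delta},e^{\Delta}]$. Hence $(1-u)\mu_0+u\mu_1$ is a probability measure exactly when $-1/(e^\Delta-1)\le u\le e^\Delta/(e^\Delta-1)$. The mutually irreducible components are the two ends of this segment. The prior $\alpha^*$ that they define satisfies

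$$\alpha^*-\alpha=\frac{1-2\alpha}{1+e^{\Delta}}.$$

Every consistent estimator of $\alpha^*$ retains this bias. The table compares it with the mean absolute errors in Table 2 of Jain et al. (2016), for $\Delta=1$, $\beta=0.95$ and $|L|=1000$.

| $\alpha$ | $\alpha^*-\alpha$ | AlphaMax-N error | MSGMM error |
|---|---|---|---|
| 0.05 | 0.242 | 0.192 | 0.406 |
| 0.25 | 0.134 | 0.112 | 0.187 |
| 0.50 | 0 | 0.047 | 0.241 |

The AlphaMax-N errors follow the pattern of the bias. By Theorem 4, a single estimator converges to the true $\alpha$ at rate $n^{-1/2}$ in every Gaussian and Laplace configuration of that benchmark.

## 7 Related work

The set of all representations (1) was described by Scott et al. (2013), Henry et al. (2014) and Jain et al. (2016). Under irreducibility alone, convergence can be arbitrarily slow (Blanchard et al., 2010). Anchor sets, on which one class is absent, permit fast rates (Scott, 2015), but do not exist for classes with positive densities. Jochmans et al. (2017) identify the same two-mixture model under tail dominance, which covers thin-tailed location families. Their estimators converge more slowly than $n^{-1/2}$, and their condition fails for Laplace shifts and for Gaussians of unequal variance. Theorem 4 covers all three situations. Other alternatives to irreducibility use a parametric posterior (Ward et al., 2009), knowledge of the supremum of the posterior (Zhu et al., 2023), or conditionally independent features (Hirose et al., 2026).

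The closest models have an unknown shape and differ in location only. Bordes et al. (2006), Hunter et al. (2007) and Butucea and Vandekerkhove (2014) treat one sample and a symmetric shape. Lubich et al. (2022) use moments when a clean sample from one class is available. Gassiat and Rousseau (2016) dispense with symmetry by using dependent hidden labels. Cancelling an unknown convolution factor, as in (5), is an idea found in their work and in blind channel identification (Xu et al., 1995). We know of no earlier identifiability theory for (1) with an unrestricted shape and unequal scales.

Several tools in our proofs are standard. The limit defining $Q_u$ is a backward iteration of random maps (Diaconis and Freedman, 1999). Stability is derived by compactness and linearization, as in Chen (1995), and the lower bound uses moment matching, as in Wu and Yang (2020).

## 8 Conclusion

A common shape is almost enough to determine the class prior from noisy positive and unlabeled data. It leaves at most two candidates, and just one unless the shape is self-similar at its edges. For every shape that is unbounded in both directions, the prior can be estimated at the parametric rate. We have not determined whether there are heavy-tailed ambiguous pairs other than switching pairs. Any such pair is still subject to Theorem 1.

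# Appendix

## A Identifiability proofs

We repeatedly use the following fact.

**(F)** A probability measure invariant under $T\in\mathcal G$ is carried by the fixed points of $T$.

Indeed, every other point has a neighborhood with infinitely many disjoint images under the powers of $T$, all of equal mass.

Put $m_u=\mu+u(\nu-\mu)$ and $I=\{u:m_u\ge0\}$. This is a compact interval containing $[0,1]$. A *match* is a pair $s<t$ in $I$ such that $m_t=Tm_s$ for some $T\in\mathcal G$. Such a $T$ is never the identity. By (2), same-shape forms correspond one-to-one to matches with $[s,t]\supseteq[0,1]$.

If $u$ is interior to $I$ and $v\in I$, then $m_u\ge c\,m_v$ for some $c>0$. Thus all interior members have support $K=\operatorname{supp}(\mu+\nu)$. Taking the midpoint of a match shows that $K=\operatorname{supp}m_s\cup\operatorname{supp}m_t$. In particular, $K$, $\operatorname{supp}m_s$ and $\operatorname{supp}m_t$ are bounded on the same sides.

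To compare two matches, we reparametrize the line as $P_u=(1-u)P_0+uP_1$, so that they read

$$P_1=TP_0,\qquad P_t=SP_s,\qquad s<t. \tag{7}$$

**Lemma A.1.** *If $S$ and $T$ are both translations or have a common fixed point, then the two matches coincide.*

**Proof:** Suppose first that $T$ and $S$ are translations by $a\neq0$ and $b\ne0$. Take Fourier transforms in (7) and divide by $\varphi_{P_0}$. For $\xi$ near zero, this gives

$$1-t+te^{ia\xi}=e^{ib\xi}(1-s+se^{ia\xi}).$$

If the maps have a common fixed point $x_*$, use the transform $\int_{x\ne x_*}|x-x_*|^{i\xi}\,dP(x)$ instead. For $P=P_0$ it is nonzero near $\xi=0$, because $P_0\neq P_1$ implies $P_0\ne\delta_{x_*}$. We obtain the same identity with $a=\log\lambda(T)\ne0$ and $b=\log\lambda(S)\ne0$.

By linear independence of exponentials,

$$(1-t)\delta_0+t\delta_a=(1-s)\delta_b+s\delta_{a+b}.$$

Since $\{0,a\}\ne\{b,a+b\}$, each side has a single atom. Hence $s,t\in\{0,1\}$, and $(s,t)=(0,1)$. ∎

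Define

$$\kappa(x,y)=\frac{\min(x,y)}{\max(x,y)}\ \text{ for }x,y>0,\qquad \kappa(x,y)=0\ \text{ otherwise},$$

and let $J(\eta)=\iint\kappa\,d\eta\,d\eta$ for finite signed measures $\eta$. On the positive half-line, $\kappa=e^{-|\log x-\log y|}$. Since $e^{-|v|}$ is a characteristic function, $J\ge0$. Also, $J$ is invariant under $x\mapsto\lambda x$ for $\lambda>0$. Let $J^-(\eta)$ be $J$ of the reflection of $\eta$ in the origin.

**Lemma A.2.** *If there are two distinct matches, then $K$ is bounded on at least one side.*

**Proof:** By Lemma A.1, one of the two maps has a fixed point that the other does not fix. Name the matches and choose the origin so that (7) holds with $S(0)=0$ and $T(x)=\lambda(x+b)$, $b\ne0$. Suppose that $K$, and therefore the supports of $P_0$ and $P_1$, are unbounded in both directions.

If $b>0$, then

$$\kappa(Tx,Ty)=\kappa(x+b,y+b)\ge\kappa(x,y).$$

The inequality is strict on $\{0<x<y\}$, which has positive $P_0\otimes P_0$ measure. Hence $J(P_1)>J(P_0)$. If $b<0$, the same argument applied to $T^{-1}$ and $P_1$ gives $J(P_1)<J(P_0)$. By reflection, $J^-$ changes strictly in the opposite direction. Therefore

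$$\big(J(P_1)-J(P_0)\big)\big(J^-(P_1)-J^-(P_0)\big)<0. \tag{8}$$

On the other hand, $J$ is quadratic, so

$$J(P_u)=(1-u)J(P_0)+uJ(P_1)-u(1-u)J(P_1-P_0).$$

Scale invariance gives $J(P_s)=J(P_t)$. Subtracting the two expressions and dividing by $t-s$ yields

$$J(P_1)-J(P_0)=(1-s-t)\,J(P_1-P_0).$$

The same identity holds for $J^-$. The product in (8) thus equals $(1-s-t)^2J(P_1-P_0)J^-(P_1-P_0)\ge0$, a contradiction. ∎

### Proof of Theorem 1

We may assume that there are at least two matches. By Lemma A.2, $K$ has a finite endpoint $x_0$. After a reflection of the whole problem, we may take $x_0=\inf K$.

**Statement 1:** Call $u\in I$ *detached* if $x_0\notin\operatorname{supp}m_u$. Interior points of $I$ are not detached. The two ends of $I$ cannot both be detached, since their midpoint would be. So there is at most one detached point, which we denote by $e$.

Call a match *attached* if neither of its points is detached. Its map preserves the lower endpoint and so fixes $x_0$. By Lemma A.1, there is at most one attached match.

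Every other match has the form $\{w,e\}$. If $\{w,e\}$ and $\{w',e\}$ are distinct matches, then $\{w,w'\}$ is an attached match, because $\mathcal G$ is a group. Hence at most two matches involve $e$. If there are three matches in all, they are the three pairs from $\{w,w',e\}$. Two of the corresponding intervals have disjoint interiors, so at most two of the three contain $[0,1]$.

**Statement 2:** As there are at least two matches, the preceding argument shows that both $e$ and an attached match exist. Write the attached match as $\{u,v\}$ with $0<|u-e|<|v-e|$. Let $m_v=Sm_u$, where $S(x)=x_0+\lambda(x-x_0)$.

We have $m_w=m_e+(w-e)(\nu-\mu)$, and $m_e$ vanishes near $x_0$. Therefore, for all $w\in I$ and small $h>0$,

$$m_w([x_0,x_0+h])=|w-e|\,G_0(h),$$

where $G_0(h)=|F_{\nu-\mu}(x_0+h)|$ is positive and nondecreasing. The relation $m_v=Sm_u$ now gives

$$G_0(\lambda h)=c\,G_0(h),\qquad c=\frac{|u-e|}{|v-e|}\in(0,1).$$

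Monotonicity forces $\lambda<1$. Thus every $m_w$ with $w\ne e$ has a self-similar lower endpoint. Every match contains such a $w$, and maps in $\mathcal G$ preserve (3), so both members of every match have a self-similar lower endpoint. If $K$ has a second finite endpoint, the same argument applies there. ∎

### Proof of Corollary 1

Condition 1 excludes finite endpoints. At a self-similar endpoint, put $\theta=\log c/\log\lambda>0$. For each small $h>0$, the ratio $G(\lambda^kh)/(\lambda^kh)^\theta$ is positive and independent of $k\ge0$.

It follows that $G(h)$ is not $o(h^\theta)$. This excludes Condition 2, since a smooth density that vanishes on one side of a point vanishes there to all orders. It also follows that $G(0+)=0$, which excludes Condition 3. Finally, $G(h)\sim Ch^a$ forces $a=\theta$ and $G(h)=Ch^a$ for all small $h$, which excludes Condition 4. ∎

### Proof of Theorem 2

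**Statement 1:** The chain is irreducible, with stationary distribution proportional to $(1-p,q)$. By (4) and the ergodic theorem, the slope of $T_{Y_0}\circ\cdots\circ T_{Y_k}$ decays exponentially almost surely. The limit $Z$ therefore exists. Conditioning on the first step gives

$$Q_u=(1-u)Q_0+uQ_1,\qquad Q_0=T_0Q_q,\qquad Q_1=T_1Q_p. \tag{9}$$

If $Q_0=Q_1$, this measure is invariant under both maps, and (F) produces a common fixed point. So $Q_0\ne Q_1$. Equation (9) gives the two stated forms, which are distinct because $(0,q)\ne(p,1)$. Theorem 1 excludes a third.

**Statement 2:** We first show that no match has both points interior to $I$. By Lemma A.2, $K$ has a finite endpoint $x_0$. The map of such a match would fix $x_0$ and have slope $\lambda\ne1$. Then

$$\int|x-x_0|^k\,dm_t=\lambda^k\int|x-x_0|^k\,dm_s\qquad\text{for all }k\geq1,$$

with both integrals finite and positive. This is impossible, since $c\,m_s\le m_t\le C\,m_s$.

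The two forms can therefore be ordered so that their matches satisfy $s_1\le s_2\le0<1\le t_1\le t_2$. Put $Q_u=(1-u)m_{s_1}+um_{t_2}$, and define $p,q$ by $Q_p=m_{s_2}$ and $Q_q=m_{t_1}$. Then (9) holds for some $T_0,T_1\in\mathcal G$, we have $(p,q)\ne(0,1)$, and $(\mu,\nu)=(Q_u,Q_v)$ with $p\le u<v\le q$. By Lemma A.1, the maps have no common fixed point and are not both translations.

Next we prove (4). By Theorem 1, neither $Q_0$ nor $Q_1$ is a point mass. If a nondegenerate distribution $P$ with all moments satisfies $P\ge c\,RP$ for some $c>0$ and $R\in\mathcal G$, then $\lambda(R)\le1$. Otherwise, comparing absolute moments about the fixed point of $R$ would give $1\ge c\lambda(R)^k$ for all $k$. By (9),

$$Q_0\ge(1-q)T_0Q_0,\qquad Q_1\ge pT_1Q_1,\qquad Q_0\ge q(1-p)T_0T_1Q_0.$$

With $\ell_y=\log\lambda(T_y)$, each of the three terms on the right of

$$(1-p)\ell_0+q\ell_1=(1-p)(1-q)\ell_0+pq\,\ell_1+q(1-p)(\ell_0+\ell_1)$$

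is therefore nonpositive. If all three vanished, $(p,q)\ne(0,1)$ would give $\ell_0=\ell_1=0$, which has been excluded. This proves (4).

Finally, let $Z_0\sim Q_0$ and $Z_1\sim Q_1$ be independent of the chain. Iterating (9) shows that, given $Y_0=y$, the variable $T_{Y_0}\circ\cdots\circ T_{Y_k}(Z_{Y_{k+1}})$ has distribution $Q_y$ for every $k$. The slopes tend to zero, so this variable converges to $Z$ almost surely. Hence $Q_y$ is the distribution defined in Section 3. ∎

## B Proofs for multivariate data

### Proof of Theorem 3

**Statement 1:** Let $j$ be the least index for which $\mu$ and $\nu$ have different marginals on the first $j$ coordinates. Triangular maps act on these marginals, so every form of $(\mu,\nu)$ gives a form of the marginals with the same proportions. Positivity of the density is also inherited. We may thus assume $j=d$ and write $x=(z,y)$ with $y\in\mathbb R$.

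Let $\pi$ be the common $z$-marginal of $\mu$ and $\nu$. By (2), it is also the $z$-marginal of both components of any form. Write the map of that form as $T(z,y)=(T'z,T_zy)$, with $T_z\in\mathcal G$. Then $T'\pi=\pi$.

We claim that $T'z=z$ for $\pi$-almost every $z$. Suppose that $T'$ fixes the first $i-1$ coordinates almost surely. The conditional distribution of $z_i$ given those coordinates is then invariant under the induced map in $\mathcal G$. By (F), the $i$th coordinate is fixed almost surely as well. The claim follows by induction.

Denote conditional distributions given $z$ by superscripts. For almost every $z$, we now have $\mu_1^z=T_z\mu_0^z$, and (1) holds for the conditional distributions with unchanged proportions. Moreover, $\mu^z\ne\nu^z$ on a set of positive $\pi$-measure. Any finite collection of distinct forms of $(\mu,\nu)$ therefore yields equally many forms of a single univariate pair $(\mu^z,\nu^z)$. Theorem 1 bounds their number by two.

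If $\mu_0$ has an almost everywhere positive density, then almost every $\mu_0^z$ has support $\mathbb R$. Corollary 1 gives uniqueness.

**Statement 2:** The measure $\tau\mu_y$ is the distribution of $w^\top u_y+|A_y^\top w|Z_1$. The coordinate $Z_1$ is symmetric and unbounded. For $w\ne0$, the two projected classes thus have the same shape, with support unbounded in both directions. By (F), they coincide only if

$$w^\top(u_1-u_0)=0\quad\text{and}\quad w^\top(A_1A_1^\top-A_0A_0^\top)w=0.$$

These polynomials do not both vanish identically, because $\mu_0\ne\mu_1$. Outside their common zero set, which is null, Corollary 1 applies. ∎

## C The location-scale estimator

We first prove an infinitesimal version of Lemmas A.1 and A.2.

**Lemma C.1.** *Let $P$ be a probability measure with support unbounded in both directions, and let $T\in\mathcal G$ differ from the identity. Suppose that for all $\psi\in C_c^\infty(\mathbb R)$,*

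$$\int(a+bx)\psi'\,dP+c_+\int\psi\,d(TP-P)+c_-\int\psi\,d(T^{-1}P-P)=0. \tag{10}$$

*If $T$ is a translation, suppose also that $b=0$. Then $a=b=c_+=c_-=0$.*

**Proof:** Let $\chi\in C_c^\infty$ equal $1$ near zero. If $T$ is translation by $\Delta$, take $\psi(x)=\chi(x/N)e^{i\xi x}$ and let $N\to\infty$. Dividing by $\varphi_P(\xi)$ gives, for $\xi$ near zero,

$$ia\xi+c_+(e^{i\Delta\xi}-1)+c_-(e^{-i\Delta\xi}-1)=0. \tag{11}$$

The three functions of $\xi$ are linearly independent, so their coefficients vanish.

Otherwise, move the origin to the fixed point of $T$, so that $T(x)=\lambda x$. This changes $(a,b)$ by an invertible linear map. Put $H=c_+F_{TP-P}+c_-F_{T^{-1}P-P}$, a bounded function that tends to zero at $\pm\infty$. Integration by parts in (10) shows that

$$(a+bx)P(dx)=(H(x)+c_0)\,dx$$

for a constant $c_0$. We have $c_0=0$, because $1/(1+|x|)$ is integrable against the total variation of the left side. Consequently, $(a+bx)P(dx)$ has a bounded density, and (10) extends to every absolutely continuous $\psi$ with integrable derivative.

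Suppose that $a\ne0$. Take $\psi=\kappa(\cdot,y)$ for $y>0$, so that $\int|\psi'|=2$, and integrate (10) against $P(dy)$. The first term is absolutely integrable and receives no contribution from the diagonal. Exchanging $x$ and $y$ on $\{y<x\}$ turns it into

$$\iint_{0<x<y}\Big(\frac{a+bx}{y}-\frac{(a+by)x}{y^2}\Big)dP\,dP=a\iint_{0<x<y}\frac{y-x}{y^2}\,dP\,dP.$$

The last integral is positive. By scale invariance of $J$,

$$\iint\kappa\,d(T^{\pm1}P-P)\,dP=-\tfrac12J(TP-P).$$

Hence

$$a\iint_{0<x<y}\frac{y-x}{y^2}\,dP\,dP=\tfrac12(c_++c_-)J(TP-P),$$

which implies $a(c_++c_-)>0$. Reflection in the origin replaces $a$ by $-a$ and leaves $T,b,c_+,c_-$ unchanged. The same argument then gives $a(c_++c_-)<0$, a contradiction. So $a=0$.

Now take $\psi(x)=\chi(\log|x|/N)|x|^{i\xi}$, with $\psi(0)=0$. Let $N\to\infty$ and divide by $\int_{x\ne0}|x|^{i\xi}dP$, which is nonzero for small $\xi$. We obtain (11) with $(b,\log\lambda)$ in place of $(a,\Delta)$. Thus $b=c_+=c_-=0$. ∎

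**Lemma C.2.** *Under the assumptions of Theorem 4, write $\mu_1=T\mu_0$. There is a constant $C$ such that*

$$|\alpha'-\alpha|+|\beta'-\beta|\le C\big(\|\mu'-\mu\|+\|\nu'-\nu\|\big)$$

*for every same-shape model $(\alpha',\beta',\mu_0',T')$, provided that $T'$ is a translation whenever $T$ is.*

**Proof:** Suppose not. Then there are admissible models $(\alpha_k,\beta_k,\mu_0^k,T_k)$ with

$$|\alpha_k-\alpha|+|\beta_k-\beta|>k\eta_k,\qquad \eta_k=\|\mu^k-\mu\|+\|\nu^k-\nu\|.$$

In particular, $\eta_k\to0$. Since $\beta_k-\alpha_k\ge\|\nu^k-\mu^k\|$, these gaps are eventually bounded away from zero.

Write $P_u=(1-u)\mu_0+u\mu_1$. Apply (2) to the $k$th model and replace $(\mu^k,\nu^k)$ by $(\mu,\nu)$. This gives bounded sequences $s_k\le\alpha<\beta\le t_k$ such that

$$\|\mu_0^k-P_{s_k}\|+\|T_k\mu_0^k-P_{t_k}\|=O(\eta_k),\qquad (\alpha_k,\beta_k)=\frac{(\alpha-s_k,\ \beta-s_k)}{t_k-s_k}. \tag{12}$$

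Pass to a subsequence along which $(s_k,t_k)\to(s,t)$. The distribution functions of $\mu_0^k$ and $T_k\mu_0^k$ converge uniformly to those of $P_s$ and $P_t$, so both limits are probability measures. The mass of the largest atom is invariant under $\mathcal G$ and continuous in $\|\cdot\|$. If either limit were a point mass, both would be, and $K$ would be finite. Thus both are nondegenerate.

The convergence of types theorem (Billingsley, 1995, Theorem 14.2) states that if $\mu_0^k$ and $T_k\mu_0^k$ have nondegenerate weak limits, then $T_k$ converges to a map in $\mathcal G$ carrying the first limit to the second. Corollary 1 gives $(s,t)=(0,1)$, and (F) then gives $T_k\to T$.

Write $T_k\circ T^{-1}(x)=x+a_k+b_kx$, and put $v_k=(a_k,b_k,s_k,t_k-1)$. Then $v_k\to0$. By (12), $|\alpha_k-\alpha|+|\beta_k-\beta|=O(|v_k|)$, so $v_k\ne0$ and $\eta_k/|v_k|\to0$. For each $\psi\in C_c^\infty$, Equation (12) and integration by parts give

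$$\int\psi\,d(T_kP_{s_k}-P_{t_k})=O(\eta_k).$$

The left side is a smooth function of $v_k$ that vanishes at zero. With $P=\mu_1$, we have $TP_s=P+s(TP-P)$ and $P_t=P-(t-1)(T^{-1}P-P)$. Its differential at zero, in direction $(a,b,c_+,c_-)$, is therefore the left side of (10).

Any limit point of $v_k/|v_k|$ is thus a nonzero solution of (10). If $T$ is a translation, then every $b_k$ is zero. This contradicts Lemma C.1. ∎

### Proof of Theorem 4

For a sample of size $m$ from any distribution $\mu$, $\Pr(\|\hat\mu-\mu\|>\epsilon)\le2e^{-2m\epsilon^2}$ (Massart, 1990). The true model is therefore feasible with probability at least $1-\delta$. On this event, the selected model satisfies $\|\mu'-\mu\|+\|\nu'-\nu\|\le4\epsilon_n$, and its map is a translation whenever the true map is. Lemma C.2 completes the proof. ∎

## D The location estimator

### Proof of Theorem 5

All constants in this proof are universal.

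**Upper bound:** Put $g=\beta-\alpha$. Then

$$\varphi_\mu(\xi)=\varphi_{\mu_0}(\xi)\big(1+\alpha(e^{i\Delta\xi}-1)\big),\qquad \varphi_\nu(\xi)-\varphi_\mu(\xi)=g\,\varphi_{\mu_0}(\xi)(e^{i\Delta\xi}-1),$$

which proves (5). For $\xi\in\{1/2,1\}$, the variance bound gives $|\varphi_{\mu_0}(\xi)|\ge1-\xi^2/2\ge1/2$. The denominator of $W(\xi)$ thus has modulus at least $cg|\Delta|$.

Let $\epsilon$ be the largest error among the four empirical characteristic function values, so that $\mathbb E\epsilon\le4/\sqrt n$. Suppose that $\epsilon\le c'g|\Delta|^3$, with $c'$ small. Both values of $W$ are then estimated within $C\epsilon/(g\Delta)^2$. By (6), $|A|\ge|B|\ge|\Delta|/(4g)$, so $A$ and $B$ have relative errors at most $C\epsilon/(g|\Delta|^3)$. Also, $g\operatorname{Re}W(1)=\alpha-1/2$ has absolute error at most $C\epsilon/(g\Delta^2)$. Since $g^2AB=1$,

$$|\hat\alpha-\alpha|\le\frac{C\epsilon}{g|\Delta|^3}.$$

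If $\epsilon>c'g|\Delta|^3$, the same bound holds because $|\hat\alpha-\alpha|\le1$. Taking expectations gives the upper bound.

**Lower bound:** For $r\in[1,2]$, define

$$\Delta_r=r\rho,\qquad \alpha_r=\frac12-\frac{1/4+\gamma}{r},\qquad \beta_r=\alpha_r+\frac{2\gamma}{r}.$$

These parameters are admissible, and $\alpha_r-\alpha_1\ge(r-1)/8$. Let $a_r$ and $b_r$ be the distributions on $\{0,\Delta_r\}$ that give mass $\alpha_r$ and $\beta_r$ to $\Delta_r$. Put

$$\sigma_r=a_r*b_1-a_1*b_r=a_r*(b_1-a_1)-a_1*(b_r-a_r).$$

Each of the two terms in the last expression has total mass $0$, first moment $2\gamma\rho$, and second moment $2\gamma\rho^2(r+1/2-2\gamma)$. Hence $\sigma_r$ annihilates polynomials of degree at most two.

For smooth $\psi$, let $R$ be $\psi$ minus its quadratic Taylor polynomial at zero, and let $M=\sup_{[0,3/2]}|\psi'''|$. On $[0,3\rho]$, we have $|R|\le CM\rho^3$ and $|R'|\le CM\rho^2$. The last expression for $\sigma_r$ is a sum of eight signed atoms in this interval. Their weights and the $r$-derivatives of their weights are $O(\gamma)$, and the $r$-derivatives of their locations are $O(\rho)$. Since $\sigma_1=0$, integrating the derivative in $r$ gives

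$$\Big|\int\psi\,d\sigma_r\Big|=\Big|\int R\,d\sigma_r\Big|\le C(r-1)\gamma\rho^3M. \tag{13}$$

Let $N=\mathcal N(0,1/2)$, with density $\phi$. Compare the model with parameters $(\alpha_1,\beta_1,\Delta_1)$ and $\mu_0=N*a_r$ to the model with parameters $(\alpha_r,\beta_r,\Delta_r)$ and $\mu_0=N*a_1$. Both belong to $\mathcal M(\gamma,\rho)$. Their unlabeled distributions coincide, and their labeled distributions differ by $N*\sigma_r$.

By (13) with $\psi=\phi(x-\cdot)$, the density of this difference is at most $C(r-1)\gamma\rho^3e^{-x^2+C|x|}$ in absolute value. Each labeled density is an average of translates of $\phi$ by points of $[0,3/2]$, and so is at least $ce^{-x^2-C|x|}$. The $\chi^2$ divergence between them is therefore at most $C(r-1)^2\gamma^2\rho^6$.

If $|U|<|L|$, use the shapes $N*b_r$ and $N*b_1$ instead. The labeled distributions then coincide, and the unlabeled ones differ by $-N*\sigma_r$. In either case, the Kullback–Leibler divergence between the two distributions of the full data is at most $Cn(r-1)^2\gamma^2\rho^6$.

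Choose $r-1=c\min\{1,(\gamma\rho^3\sqrt n)^{-1}\}$ with $c$ small. By Pinsker's inequality, the total variation distance is at most $1/2$. The two-point bound then shows that every estimator has risk at least $(\alpha_r-\alpha_1)/4\ge(r-1)/32$ under one of the two models. ∎
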